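# Frequency-Space versus Low-Rank Adaptation in the Spectral Norm: A Sharp Two-Fifths Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse cosine adapters have been compared with low-rank adapters by how well they reconstruct a Gaussian weight update in the Frobenius norm. In that comparison, randomly placed frequency components lose to low rank. We ask what happens when the error is measured on the worst input, that is, in the spectral norm. For a $K\times K$ update and $B=\beta K^2$ components, with $K^{1/3+\eta}\le B\le K^{2-\eta}$, we determine the best reduction of the error, including its constant. It is $c_*\beta^{2/5}$ for random locations and $c_*(2\beta\log(1/\beta))^{2/5}$ for optimal locations, where $c_*=\frac57(15\pi/16)^{2/5}$. As a result, random locations beat low rank by a polynomial factor. About $3.29K^{1/3}r^{5/3}$ of them match a rank-$r$ adapter with $2Kr$ parameters.

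## 1 Introduction

Parameter-efficient fine-tuning describes the update of a weight matrix with few parameters. LoRA (Hu et al., 2021) uses a matrix of rank $r$. FourierFT (Gao et al., 2024) uses Fourier components at random locations. LoCA (Du et al., 2025) uses the discrete cosine transform (DCT) and learns the locations as well as the coefficients.

Du et al. compare these choices by modelling the full update as a matrix of independent Gaussians. At a common budget, they rank random frequencies last, low rank second, and selected frequencies first. Their criterion is the Frobenius error, which measures the error on an average input. It leaves open how accurately the adapted layer reproduces the fine-tuned layer on *every* input.

For low rank the two questions have the same solution, the truncated singular value decomposition. For cosine adapters they do not. We show that copying DCT coefficients from the target barely changes the spectral error. With suitable coefficients, however, even random locations outperform low rank.

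Our main result solves the problem when the locations are also optimized. This is a nonconvex problem over $\binom{K^2}{B}$ supports. We prove that one thresholding step, applied to a matrix built from the leading singular vectors, is asymptotically optimal.

## 2 Preliminary Analysis of the Spectral Error

Let $W\in\mathbb R^{K\times K}$ have independent $\mathcal N(0,1/K)$ entries and singular values $\sigma_1\ge\dots\ge\sigma_K$. We write $\|\cdot\|$ for the spectral norm, so $\|W\|\to2$. The *gain* of an approximation $\hat W$ is $\|W\|-\|W-\hat W\|$.

A cosine adapter is $\hat W=\Phi^TS\Phi$, where $\Phi$ is the orthogonal DCT matrix and $S$ is sparse. We study three optimal gains:

- $\mathsf G_R(r)$, over matrices of rank at most $r$;
- $\mathsf G_{\rm rand}(B)$, over $S$ supported on a uniformly random set of $B$ locations, independent of $W$;
- $\mathsf G_{\rm loc}(B)$, over all $S$ with at most $B$ nonzero entries.

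Fix $\eta>0$. Throughout,
$$K^{1/3+\eta}\le B\le K^{2-\eta},\qquad \beta=B/K^2,\qquad L=\log(1/\beta).$$
Statements about random quantities hold with probability tending to one as $K\to\infty$. Set
$$\gamma=\beta\ \text{ for random locations},\qquad \gamma=2\beta L\ \text{ for selected locations}.$$
In each case, $\gamma$ is asymptotically the fraction of $\|W\|_F^2$ captured by the Frobenius-optimal adapter.

**Proposition 1.** *Fix $\varepsilon>0$.*

*(i) For $1\le r\le K^{1-\eta}$, we have $\mathsf G_R(r)\le K^\varepsilon(r/K)^{2/3}$. If also $r\ge K^\eta$, then $\mathsf G_R(r)\sim(3\pi r/4K)^{2/3}$.*

*(ii) Suppose each DCT coefficient of $W$ is copied with probability $\beta$, either by an independent coin or by a fixed magnitude threshold. The gain is $(1+o(1))\gamma+O(K^{-2/3+\varepsilon})$, with the corresponding $\gamma$.*

## 3 Comparison between Frequency-Space and Low-Rank Adaptation

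Optimizing the coefficients for the spectral norm changes the exponent in Proposition 1(ii). Let
$$c_*=\frac57\Big(\frac{15\pi}{16}\Big)^{2/5}=1.100\ldots$$

**Theorem 1 (random locations).** $\ \mathsf G_{\rm rand}(B)=(c_*+o(1))\,\beta^{2/5}$.

**Theorem 2 (optimal locations).** $\ \mathsf G_{\rm loc}(B)=(c_*+o(1))\,\big(2\beta\log(1/\beta)\big)^{2/5}$.

Theorem 2 places no restriction on the support or on the size of the coefficients. Since $\Phi W\Phi^T$ has the law of $W$, it also determines how far the norm of a Gaussian matrix can be lowered by changing $B$ entries.

Comparing the theorems with Proposition 1(i) gives the following. The budget $B=Kr$ is the one that Du et al. match with rank $r$.

**Corollary 1.** *For $1\le r\le K^{1-\eta}$,*
$$\mathsf G_R(r)<\mathsf G_{\rm rand}(Kr)<\mathsf G_{\rm loc}(Kr).$$
*If also $r\ge K^\eta$, the numbers of components needed to match rank $r$ are*
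$$B_{\rm rand}\sim c_1K^{1/3}r^{5/3},\qquad B_{\rm loc}\sim\frac{3c_1}{10}\,\frac{K^{1/3}r^{5/3}}{\log(K/r)},$$
*where $c_1=c_*^{-5/2}(3\pi/4)^{5/3}=3.285\ldots$*

In the Frobenius norm, location selection decides whether cosine adapters beat low rank. In the spectral norm they win without it, and selection saves a further logarithmic factor.

## 4 Edge-Aware Cosine Approximation

From now on we work in the DCT basis and change the sign of $S$. The task is to minimize $\|W+S\|$.

### 4.1 Selecting Locations and Coefficients

The $a$-th singular value is close to $2-d_a$, where $d_a=(3\pi a/4K)^{2/3}$. Define
$$\delta=\Big(\frac{15\pi\gamma}{16}\Big)^{2/5},\qquad k=\Big\lfloor\frac{4K\delta^{3/2}}{3\pi}\Big\rfloor,\qquad \theta_a=\frac72\Big(1-\frac{d_a}{\delta}\Big)_+ .$$
We also write $\theta$ for the diagonal matrix of these weights, which vanish for $a>k$.

Let $\tilde U,\tilde V$ be the leading singular vectors, slightly randomized so that their entries are exactly Gaussian (Appendix A). Put
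$$X=\frac{K\,\tilde U\theta\tilde V^T}{\|\theta\|_F},\qquad S_{ij}=-\frac{\omega_{ij}X_{ij}\mathbf 1\{|X_{ij}|>t\}}{\|\theta\|_F}. \tag{1}$$
For random locations, $t=0$ and the $\omega_{ij}$ are independent Bernoulli($\beta$) variables. For selected locations, $\omega_{ij}=1$ and $\mathbb P(|\zeta|>t)=\beta$, where $\zeta$ is standard normal.

Informally, this update lowers the top $k$ singular values to $2-\delta$. Sparsity adds noise, which raises them again by an amount of order $\delta^{7/2}/\gamma$. At the best $\delta$ this loss is $\frac27\delta$, leaving the gain $\frac57\delta=c_*\gamma^{2/5}$.

### 4.2 Excluding Better Locations

A competing update may concentrate on a few rows and columns and have singular values of order one. Second-order perturbation theory does not apply to it. We split every competitor into a part with small spectral norm and a remaining part, whose effect we bound nonlinearly.

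Per unit of location entropy, the remaining part is at most $33/20$ times as effective as (1). Up to negligible terms, it is determined by entries in a few rows and columns, and each of these carries only $3/5$ of the usual entropy. Since $\frac{33}{20}\cdot\frac35<1$, concentration cannot help. Appendix D gives the proof.

## 5 Related Work

The Gaussian model and the budget comparison come from Du et al. (2025), who treat the Frobenius norm. Rebrova and Vershynin (2018) modify few entries of a heavy-tailed matrix to restore the usual order of its norm. Our question concerns the shift of the spectral edge itself.

The exponent $2/5$ is known for one fixed support. Optimizing a traceless diagonal perturbation of a symmetric random matrix is dual to the semidefinite relaxation of a spin glass. Hastings (2000) and Aspelmeier and Moore (2004) found the exponent there by physical arguments. Esfandiari and Hajiaghayi (2026) determine the optimal rank and the first correction to the value for orthogonally invariant matrices. Theorem 1 exhibits the same mechanism for random supports across a polynomial range of sizes. Theorem 2 optimizes the support as well, and we know of no earlier sharp result for that problem.

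Feige and Grinberg (2025) propose restricting a spectral function of a random matrix to its free entries, and analyze this heuristically at constant density. The random-location case of (1) follows their idea. The sampling step in Lemma 4 is entrywise sparsification in the manner of Achlioptas and McSherry (2007).

## 6 Conclusion

For Gaussian updates, the spectral gain of a cosine adapter is $c_*\gamma^{2/5}$ with either random or optimal locations. Both exceed the gain of low rank at the same budget. These are approximation results, and they make no claim about what training finds. The cases $B\asymp K^{1/3}$ and $B\asymp K^2$ are not covered.

## A Notation and Standard Tools

Constants $c,C>0$ may depend on $\eta$ and change from line to line. We write $Y\prec y$ if $\mathbb P(|Y|>K^\varepsilon y)\le K^{-p}$ for all fixed $\varepsilon,p>0$ and large $K$. The nuclear norm is $\|\cdot\|_*$.

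A calligraphic letter denotes the dilation $\mathcal A=\begin{pmatrix}0&A\\A^T&0\end{pmatrix}$, whose eigenvalues are $\pm\sigma_a(A)$. Put $J=\operatorname{diag}(I_K,-I_K)$.

We use the following results.

**Rigidity** (Bloemendal et al., 2014, Theorem 2.10). Suppose $\sqrt K\,W$ has independent centered entries with unit variance and uniformly bounded moments. Then $\sigma_a-q_a\prec a^{-1/3}K^{-2/3}$ for $a\le K/2$. Here $q_a$ is the upper $a/K$ quantile of the limiting density $\pi^{-1}\sqrt{4-x^2}$ on $[0,2]$. In particular, $q_a=2-d_a+O(d_a^2)$.

**Gaussian quadratic forms** (Boucheron et al., 2013, §2.4). For a standard Gaussian vector $z$, each of $\pm(z^TAz-\operatorname{tr}A)$ exceeds $2\|A\|_F\sqrt x+2\|A\|x$ with probability at most $e^{-x}$.

**Haar concentration** (Meckes, 2019, Theorem 5.17). A function on $SO(n)^2$ that is $1$-Lipschitz in the Frobenius metric deviates from its mean by $x$ with probability at most $2e^{-cnx^2}$.

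**Matrix Bernstein** (Tropp, 2012). Let $Y_j$ be independent centered matrices with dimensions at most $K$ and $\|Y_j\|\le R$. Put $v=\max(\|\sum\mathbb EY_jY_j^T\|,\|\sum\mathbb EY_j^TY_j\|)$. Then $\mathbb P(\|\sum Y_j\|>x)\le2K\exp(-x^2/(2v+Rx))$.

**Chevet's inequality** (Gordon, 1985). For a standard Gaussian matrix $Y$, we have $\mathbb E\|AYA'\|\le\|A\|_F\|A'\|+\|A\|\|A'\|_F$.

**Scales.** Our assumption on $B$ gives $k\ge K^c$, $K^{-2/3+c}\le\delta\le K^{-c}$ and $k^2\le K^{-c}B$. Riemann sums give
$$\Theta:=\sum\theta_a\sim\tfrac75k,\quad \|\theta\|_F^2\sim2\Theta,\quad \sum\theta_ad_a\sim\tfrac37\delta\Theta,\quad \tfrac27\delta\Theta\sim\tfrac12\gamma K. \tag{2}$$

A uniform $B$-set can be sandwiched, with probability tending to one, between Bernoulli sets of densities $(1\pm\varepsilon)\beta$. The gain is monotone in the support. It therefore suffices to prove Theorem 1 for a Bernoulli($\beta$) set $\Omega$.

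**Gaussian frames.** Realize $W$ using independent singular values and Haar left and right singular matrices. Let $U,V$ contain the first $n$ singular vectors. We take $n=\lceil k\log K\rceil$ in Appendix C and $n=k$ in Appendix D.

Let $\Lambda_1,\Lambda_2$ be copies of $(Y^TY)^{1/2}$, independent of each other and of $W$, where $Y$ is $K\times n$ with independent $\mathcal N(0,1/K)$ entries. By polar decomposition,
$$\tilde U=U\Lambda_1,\qquad \tilde V=V\Lambda_2$$
are independent copies of $Y$. Moreover, $\|\Lambda_i-I\|\le C\sqrt{n/K}$.

**The bulk.** Let $P$ project onto $\operatorname{ran}U\oplus\operatorname{ran}V$, and put $P^\perp=I-P$. Multiply $W$ on its two sides by independent Haar rotations of $(\operatorname{ran}U)^\perp$ and $(\operatorname{ran}V)^\perp$. This preserves the law of $(W,\tilde U,\tilde V)$. We call these *bulk rotations*, and condition on everything else when using them.

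Let $G_\mu$ equal $(\mu-\mathcal W)^{-1}$ on $\operatorname{ran}P^\perp$ and zero on $\operatorname{ran}P$. Its mean under bulk rotations is $g_\mu P^\perp$, where
$$g_\mu=\frac1{K-n}\sum_{a>n}\frac{\mu}{\mu^2-\sigma_a^2}.$$
We use $\mu\in[2-\delta,2]$ in Appendix C and $\mu=2+1/\log K$ in Appendix D. In both cases, rigidity gives $\mu-\sigma_a\ge cd_a$ for $a>n$. The terms with $a\le\varepsilon K$ thus contribute $O(\varepsilon^{1/3})$, and
$$g_\mu\to\frac2\pi\int_0^2\frac{dx}{\sqrt{4-x^2}}=1. \tag{3}$$

## B Proof of Proposition 1

The Eckart–Young–Mirsky theorem gives $\mathsf G_R(r)=\sigma_1-\sigma_{r+1}$, so (i) follows from rigidity.

In (ii), the residual has independent symmetric entries of variance $(1-\gamma')/K$. Here $\gamma'=\beta$ for the coin, and $\gamma'=\mathbb E\zeta^2\mathbf 1\{|\zeta|>t\}\sim2\beta L$ for the threshold. By rigidity, its norm is $2\sqrt{1-\gamma'}+O(K^{-2/3+\varepsilon})$. ∎

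## C Proof of Theorems 1 and 2: Attaining the Gain

**Lemma 1.** *In both cases, the matrix $S$ in (1) satisfies*
$$\|S\|\le K^{-c},\qquad \|S\|_F^2\sim\tfrac27K\delta,$$
$$\max(\|S^TU\|^2,\|SV\|^2)\le(\tfrac27+o(1))\delta,\qquad \|U^TSV+\tfrac27\delta\theta\|=o(\delta).$$

*Proof.* It suffices to prove this with $\tilde U,\tilde V$ in place of $U,V$. Let $u_i,v_j$ be their rows, viewed as column vectors. Let $s_j$ be the columns of $S$, and put $y_j=\tilde U^Ts_j$. Given $\tilde U$, the pairs $(s_j,v_j)$ are independent and identically distributed.

*Means.* Given $\tilde U$, a column of $X$ is Gaussian with covariance $K\tilde U\theta^2\tilde U^T/\|\theta\|_F^2$. Its variances $\varsigma_i^2$ and correlation matrix $\rho$ satisfy
$$\varsigma_i^2-1\prec k^{-1/2},\qquad \rho_{ii'}\prec k^{-1/2}\ \ (i\ne i'),\qquad \|\rho\|\prec K/k.$$
Since $t^2=O(\log K)$, uniformly in $i$,
$$\gamma_i:=\mathbb E\big[\omega_{ij}\zeta^2\mathbf 1\{\varsigma_i|\zeta|>t\}\mid\tilde U\big]\sim\gamma .$$
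Gaussian regression of $v_j$ on $X_{ij}$, together with (2), gives in spectral norm
$$\mathbb E[\tilde U^TS\tilde V\mid\tilde U]=-\frac{K}{\|\theta\|_F^2}\tilde U^T\operatorname{diag}(\gamma_i)\tilde U\theta=-\tfrac27\delta\theta+o(\delta). \tag{4}$$

Let $\Gamma=\|\theta\|_F^2\,\mathbb E[s_js_j^T\mid\tilde U]$. Its diagonal entries are $(1+o(1))\gamma$. Expansion in normalized Hermite polynomials gives
$$\Gamma_{ii'}=\sum_{p\ge1}c_{ip}c_{i'p}\rho_{ii'}^p\qquad(i\ne i').$$
Here $\sum_pc_{ip}^2\le2\gamma$, and $c_{ip}\prec\beta$ for each fixed $p$.

Schur multiplication by a correlation matrix is a contraction, so the entrywise powers satisfy $\|\rho^{\circ p}\|\le\|\rho\|$. Each fixed $p$ therefore contributes a matrix of norm $\prec\beta^2K/k\le K^{-c}\gamma$. For a large constant $p_0$, the terms with $p>p_0$ contribute at most $K^{-2}\gamma$ to each entry. Hence $\|\Gamma\|\sim\gamma$, and
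$$\Big\|\sum_j\mathbb E[s_js_j^T\mid\tilde U]\Big\|\sim\tfrac27\delta,\qquad \sum_j\mathbb E[|s_j|^2\mid\tilde U]\sim\tfrac27K\delta. \tag{5}$$

*Fluctuations.* Given $v_j$, the entries of $s_j$ are independent, so $s_j$ has $\prec\beta K+1$ nonzero entries. Each has size $\prec k^{-1/2}$. A union bound shows that any $p$ rows of $\tilde U$ form a matrix of squared norm at most $C(n+p\log K)/K$. Consequently,
$$|s_j|^2\prec\frac{\beta K+1}{k}\le K^{-c},\qquad |y_j|^2\prec\beta+\frac1K\le K^{-c}\delta,\qquad |v_j|^2\prec\frac kK.$$
All moments are polynomially bounded. Truncating at these bounds, with a small extra power of $K$, therefore has a negligible effect on the conditional means.

Apply Bernstein's inequality, given $\tilde U$, to $\sum s_js_j^T$, $\sum|s_j|^2$ and $\sum y_jy_j^T$. With (5), this proves the claims for $\|S\|$, $\|S\|_F$ and $\|S^T\tilde U\|$. The claim for $\|S\tilde V\|$ follows by symmetry.

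Finally, $\tilde U^TS\tilde V=\sum y_jv_j^T$. For each fixed unit vector $o$ we have $(o^Tv_j)^2\prec1/K$. Thus both variance parameters, and the squared norm of each summand, are $\prec\delta k/K$. The deviation from (4) is $\prec\sqrt{\delta k/K}\asymp\delta^{5/4}$. ∎

Fix a small $\varepsilon>0$. Put $\mu=2-(\frac57-\varepsilon)\delta$ and $G=G_\mu$. The matrix $S$ is unchanged by bulk rotations. We claim that
$$\|G^{1/2}\mathcal SG^{1/2}\|=o(1),\qquad \|G^{1/2}\mathcal SP\|^2\le(\tfrac27+o(1))\delta. \tag{6}$$

For the first claim, let $A=\operatorname{diag}((\mu-\sigma_a)^{-1/2})_{a>n}$. Then $\|A\|_F^2\le CK$ and $\|A\|^2\le C/d_n$. Let $U_\perp,V_\perp$ be the remaining singular vectors. Since $G\preceq\operatorname{diag}(U_\perp A^2U_\perp^T,V_\perp A^2V_\perp^T)$, it suffices to bound $\|AU_\perp^TSV_\perp A\|$.

Conditionally, $U_\perp$ and $V_\perp$ are independent Haar bases. By polar decomposition and Jensen's inequality, replacing each Haar matrix by a normalized Gaussian matrix costs at most a constant in the expected norm. Two applications of Chevet's inequality bound that expectation by
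$$\frac CK\big(\|A\|_F^2\|S\|+\|A\|\|A\|_F\|S\|_F\big)\le C\big(\|S\|+\sqrt{\delta/d_n}\big)=o(1).$$

For the second claim, fix a unit vector $\xi$. The function $|G^{1/2}\xi|$ of the bulk rotations is $Cd_n^{-1/2}$-Lipschitz, and its mean is at most $\sqrt{g_\mu}$. Take a $K^{-1}$-net of the unit sphere of $\operatorname{ran}(\mathcal SP)$, a space of dimension at most $2n$. Haar concentration and (3) bound the norm of $G^{1/2}$ on this space by
$$1+o(1)+C\sqrt{n\log K/(Kd_n)}=1+o(1).$$
Lemma 1 now gives (6).

By Lemma 1 and rigidity, the block of $\mu-\mathcal W-\mathcal S$ on $\operatorname{ran}P$ is at least $(\frac27+\varepsilon-o(1))\delta I$. By (6), the block on $\operatorname{ran}P^\perp$ is at least $(1-o(1))G^{-1}$, and the Schur complement is at least $(\varepsilon-o(1))\delta I$. Hence $\|W+S\|\le\mu$.

For selected locations, $S$ has at most $\|\theta\|_F^2\|S\|_F^2/t^2\sim B$ nonzero entries. Running the construction with $(1-\varepsilon)B$ respects the budget. Since $\varepsilon$ is arbitrary and $\|W\|=2+o(\delta)$, both gains are at least $(\frac57-o(1))\delta$. ∎

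## D Proof of Theorems 1 and 2: Optimality

Fix $0<\varepsilon<2/7$ and put
$$\lambda=2-(\tfrac57+\varepsilon)\delta,\qquad N=B\log K,\qquad m=N/k,\qquad \tau=(\log K)^{-4}.$$
We show that no admissible $S$ has $\|W+S\|\le\lambda$. In both cases, $k\delta\le CN/K$ and $\sqrt\tau N/K=o(k\delta)$.

Call $S$ a *grid matrix* if $\|S\|\le4.1$, its entries lie in $K^{-3}\mathbb Z$, and at most $2B$ of them are nonzero. There are at most $e^{CN}$ grid matrices. Any $S$ with $\|W+S\|\le2$ has norm at most $4+o(1)$, and rounding it changes norms by at most $K^{-2}$. It therefore suffices to consider grid matrices. All error terms below are uniform over the families considered.

### D.1 Test Vectors

Take frames with $n=k$, and set
$$Z=\frac1{\sqrt2}\begin{pmatrix}\tilde U\\ \tilde V\end{pmatrix},\qquad D=\operatorname{diag}(d_1,\dots,d_k),\qquad [A]_h=\operatorname{tr}(hZ^TAZ).$$
The entries of $Z$ are independent $\mathcal N(0,1/2K)$ variables. With $Z_\pm=2^{-1/2}\binom{U}{\pm V}$, we have $2Z=Z_+(\Lambda_1+\Lambda_2)+Z_-(\Lambda_1-\Lambda_2)$. Rigidity and $k/K=o(\delta)$ then give
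$$\|Z^T(\lambda-\mathcal W)Z-D+(2-\lambda)I\|=o(\delta),\qquad \|(2-\mathcal W)Z\|^2\le C\delta. \tag{7}$$
For deterministic $A$ and $h$, with probability at least $1-2e^{-x}$,
$$\big|K[A]_h-\tfrac12\operatorname{tr}h\operatorname{tr}A\big|\le\sqrt x\,\|h\|_F\|A\|_F+x\|h\|\|A\|. \tag{8}$$
Taking $x$ to be a large multiple of $N$ makes (8) simultaneous over any $e^{CN}$ pairs.

Call $A$ *moderate* if $\|A\|\le C$ and $\|A\|_F^2\le Cm$, and *small* if $A/\tau$ is moderate. Over such families, for $\|h\|\le C$,
$$K[A]_h=\tfrac12\operatorname{tr}h\operatorname{tr}A+\begin{cases}O(N),&A\text{ moderate},\\ O(\tau N),&A\text{ small}.\end{cases} \tag{9}$$
A product of two or three moderate matrices is small if one factor has norm $O(\tau)$. With three factors, its trace is then $O(\tau m)$.

**Lemma 2.** *Every grid matrix with $\|W+S\|\le2$ is moderate.*

*Proof.* The matrix $A=2-\mathcal W-\mathcal S$ satisfies $0\preceq A\preceq4$, so $A^2\preceq4A$. Together with (7), this gives
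$$[\mathcal S^2]_I\le Ck\delta+C|[\mathcal S]_I|.$$
Put $y=k\|S\|_F^2$. Applying (8) to both sides gives $y\le C\sqrt{Ny}+CN$. Hence $y\le CN$. ∎

**Lemma 3.** *Consider a deterministic family of at most $e^{CN}$ triples $(S,M,h)$. Assume that $S$ is moderate and that $0\preceq h\preceq CI$. Assume that $M$ is a symmetric moderate $2K\times2K$ matrix with $|\operatorname{tr}M|+|\operatorname{tr}JM|\le Cm$.*

*Then every member with $\|W+S\|\le\lambda$, $\|MZh^{1/2}\|\le C\tau$ and $[M^2]_h\le Ck\delta$ satisfies*
$$\operatorname{tr}(hD)-(2-\lambda)\operatorname{tr}h\ \ge\ \big[(I+M)\mathcal S(I+M)-M^2\big]_h-o(k\delta). \tag{10}$$

*Proof.* Take $\mu=2+1/\log K$ and $\bar G=G_\mu/g_\mu$. Then $\|\bar G\|\le C\log K$, and the bulk mean of $\bar G$ is $P^\perp$. Put $Z_h=Zh^{1/2}$ and $\Xi=MZ_h$. By (9), $\|\mathcal SZ_h\|_F^2+\|\Xi\|_F^2\le CN/K$.

Let $z$ be a column of $Z_h$ and let $\xi=Mz$. Test $\lambda-\mathcal W-\mathcal S\succeq0$ on $z+\bar G\xi$. Since $z\in\operatorname{ran}P$ and $\lambda<\mu$,
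$$z^T(\lambda-\mathcal W)z\ge(z+\bar G\xi)^T\mathcal S(z+\bar G\xi)-g_\mu^{-1}\xi^T\bar G\xi .$$
Sum over the columns. By (7), the left side becomes the left side of (10), up to $o(k\delta)$. Call the right side $\Psi$.

*Concentration.* As a function of the bulk rotations, $\Psi$ has Lipschitz constant at most
$$C\log^2K\,\|\Xi\|\,(\|\mathcal SZ_h\|_F+\|\Xi\|_F)\le C\sqrt{\tau N/K}.$$
The conditions on $\Xi$ do not depend on these rotations. Haar concentration and a union bound show that $\Psi$ is within $C\sqrt\tau N/K$ of its bulk mean.

*The mean.* By Haar concentration, the covariance of $\bar G\xi$ has norm at most $C|\xi|^2\log^2K/K$. Its off-diagonal $K\times K$ block is invariant under all left bulk rotations that fix the first half of $\xi$. That block therefore has rank at most one. Since $\mathcal S$ has zero diagonal blocks,
$$\mathbb E\,\xi^T\bar G\mathcal S\bar G\xi=\xi^TP^\perp\mathcal SP^\perp\xi+O(|\xi|^2\log^2K/K).$$
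Up to $o(k\delta)$, the mean of $\Psi$ is thus obtained by replacing $\bar G$ with $P^\perp$.

*Removing the projection.* Apply (9) to $M$ and $JM$, with the weight ranging over a $\frac12$-net of the spectral unit ball. The net has at most $5^{k^2}$ points, and we obtain
$$\|Z^TMZ\|_*+\|Z^TJMZ\|_*\le CN/K.$$
The matrix $(Z,JZ)$ has range $\operatorname{ran}P$ and singular values $1+o(1)$. Hence
$$\|P\Xi\|_F^2\le\|\Xi\|\,\|P\Xi\|_*\le C\tau N/K.$$
Replacing $P^\perp\Xi$ by $\Xi$ therefore costs $O(\sqrt\tau N/K)$. Replacing $g_\mu$ by $1$ costs $o(1)[M^2]_h$. ∎

### D.2 Random Locations

Suppose a grid matrix $S$ is supported on $\Omega$ and $\|W+S\|\le\lambda$. Let $Y=\tilde U\theta\tilde V^T$. Let $R$ be the restriction of $-KY/(2\Theta)$ to $\Omega$, rounded to the grid.

Up to rounding and a factor $1+o(1)$, $R$ has the law of the matrix in (1). Lemma 1 gives $\|R\|\le K^{-c}$ and $\|R\|_F^2\sim\frac27K\delta$.

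Apply Lemma 3 with $M=\mathcal R$ and $h=\theta$, using the family of all pairs of moderate grid matrices. By (9), the right side of (10) is
$$\langle S,Y\rangle+\frac{2\Theta}K\langle S,R\rangle-\frac\Theta K\|R\|_F^2+o(k\delta)=-\tfrac27\delta\Theta+o(k\delta),$$
because the first two terms cancel up to rounding. By (2), the left side is $-(\frac27+\varepsilon)\delta\Theta+o(k\delta)$. This contradiction proves Theorem 1. ∎

### D.3 Two Lemmas for Arbitrary Locations

From now on $\gamma=2\beta L$, so that $N\asymp BL\asymp Kk\delta$.

Let $S$ be a moderate grid matrix with at most $B$ nonzero entries. Call a row or column *heavy* if its Euclidean norm exceeds $\tau^3$. There are at most $Cm\tau^{-6}$ heavy lines. Write $S=S_1+S_0$, where $S_1$ contains the entries in heavy lines, and let $b$ be the number of nonzero entries of $S_1$.

**Lemma 4.** *To each such $S$ one can assign moderate matrices $H,E,T,T^\circ$ with $S=Q+T$ and $Q=H+E$, so that:*

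1. *$H$ is supported on the support of $S_1$, $\|H\|_F\le\|Q\|_F$, and $\|Q\|\le4.5$.*
2. *$\|T\|,\|T^\circ\|\le3\tau$, the matrix $T-T^\circ$ is small, and $\langle T,Q\rangle\ge-C\tau m$.*
3. *For fixed $b$, the matrices $E$, $Q$ and $T^\circ$ take at most $e^{o(N)}$, $e^{x_1+o(N)}$ and $e^{x_0+o(N)}$ values respectively, where*
$$x_1=\tfrac35bL,\qquad x_0=(B-b)L.$$

*Proof.* Keep each entry of $S_0$ with probability $\tau$, and divide the kept entries by $\tau$. Bernstein's inequality applies with variance parameter $\tau^5$ and summand bound $\tau^2$. Some outcome $S_0'$ therefore has at most $2\tau B$ nonzero entries and satisfies $\|S_0-S_0'\|\le\tau$. There are $e^{O(\tau N)}$ possible matrices $S_0'$.

Obtain $E$ from $S_0'$ by replacing each singular value $x$ with $(x-\tau)_+$. Then $E$ vanishes on heavy lines and $\|S_0-E\|\le2\tau$. Moreover,
$$\langle S_0-E,E\rangle=\tau\|E\|_*+\langle S_0-S_0',E\rangle\ge0.$$
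In particular, $\|E\|_F\le\|S_0\|_F$.

For each support of size at most $B$, consider the moderate matrices on that support. Fix a $\tau$-net of them in the norm $\max(\|\cdot\|,\|\cdot\|_F/\sqrt m)$. By volume comparison, it needs at most $(C/\tau)^B=e^{o(N)}$ points. Let $H$ and $S_0^\circ$ be net points for $S_1$ and $S_0$, each on its own support. Set
$$T=S-H-E,\qquad T^\circ=S_0^\circ-E.$$
The support of $H$ is disjoint from those of $S_0$ and $E$. Properties 1 and 2 follow.

The heavy lines can be chosen in $e^{o(N)}$ ways. They contain at most $p=CKm\tau^{-6}$ positions, and
$$\log(p/B)=\log(K/k)+O(\log\log K)=\tfrac35L+O(\log\log K).$$
Since $\log\binom pb\le b\log(p/B)+O(B)$, there are $e^{x_1+o(N)}$ choices for the support of $S_1$. The same count among all $K^2$ positions gives $e^{x_0+o(N)}$ choices for that of $S_0$. ∎

**Lemma 5.** *There is a function $f$ on $[-4.5,4.5]$ with $|f(x)-x|\le Cx^2$ and the following property. Put $\chi(x)=x(1+f(x))^2-f(x)^2$. If $\|Q\|\le4.5$, $0\le\phi\le6/5$ and $z\sim\mathcal N(0,I_{2K}/2K)$, then*
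$$\mathbb E\exp\big(-K\phi\,z^T\chi(\mathcal Q)z\big)\le\exp\big(-\tfrac12\phi(2-\phi)\|Q\|_F^2\big).$$

*Proof.* For a large constant $M_0$, put $\bar x=M_0/(1+M_0)$. Let $f(x)=x/(1-x)$ for $x\le\bar x$, and $f(x)=M_0$ otherwise. Then $\chi(x)=x/(1-x)$ for $x\le\bar x$, and $\chi(x)\ge M_0$ otherwise.

Since $\chi\ge-9/11$, the expectation is finite and equals $\det(I+\phi\chi(\mathcal Q))^{-1/2}$. Put $w=\phi(2-\phi)\in[0,1]$. It suffices to prove
$$(1+\phi\chi(x))(1+\phi\chi(-x))\ge e^{wx^2}\qquad(0\le x\le4.5).$$
For $x\le\bar x$, the left side is
$$1+\frac{wx^2}{1-x^2}\ge(1-x^2)^{-w}\ge e^{wx^2}.$$
For $x>\bar x$, its logarithm is at least $\log(1+\phi M_0)+\log(1-9\phi/11)$. This is concave in $\phi$ and vanishes at $0$. For large $M_0$ it exceeds $41\phi$ at $\phi=6/5$. It is therefore at least $41\phi\ge wx^2$ on the whole interval. ∎

### D.4 Optimal Locations

Suppose a grid matrix $S$ has at most $B$ nonzero entries and $\|W+S\|\le\lambda$. It is moderate by Lemma 2. Decompose it by Lemma 4 and put $F=f(\mathcal Q)$.

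*Step 1: choosing the weights.* Split $\theta_a=\alpha_a+\kappa_a$, where $\alpha_a=\min(\theta_a,3/2)$. Put $\nu=(4/7)^{5/2}<1/4$. Riemann sums give $\sum\kappa_a\sim\nu\Theta$ and
$$\sum\kappa_a^2\sim\tfrac87\nu\Theta,\qquad A_0:=\sum\alpha_a\big(1-\tfrac25\alpha_a\big)\sim\frac{7+23\nu}{35}\,\Theta. \tag{11}$$

By (9), $\|FZ\|_F^2\le Ck\delta$. Thus $FZ$ has at most $p=\lceil\tau k\rceil$ singular values above $\tau$, and has norm at most $\tau$ on a subspace of codimension $p$. In that subspace, successively choose orthonormal vectors $o_1,\dots,o_{k-p}$, with $o_a$ supported on the first $a+p$ coordinates.

Replace this frame by a point $O$ of a fixed spectral-norm $\tau$-net of orthonormal frames. The net has at most $(3/\tau)^{k^2}=e^{o(N)}$ points, and every union bound below includes it. We have
$$\|FZO\|\le C\tau,\qquad (O^TDO)_{aa}\le d_a+o(\delta).$$
Define
$$h_1=O\operatorname{diag}(\alpha_a)_{a\le k-p}O^T,\qquad h_2=\operatorname{diag}(\kappa_a),\qquad h=h_1+h_2.$$
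Then $\operatorname{tr}h\sim\Theta$ and $\operatorname{tr}(hD)\le(\frac37+o(1))\delta\Theta$. Since $\|h_1\|\le3/2$,
$$\|h\|_F^2\le\sum(\alpha_a^2+3\kappa_a+\kappa_a^2)=\|\theta\|_F^2\sim2\Theta.$$

*Step 2: testing.* Apply Lemma 3 twice, with $(M,h)$ replaced by $(F+\mathcal T,h_1)$ and by $(\mathcal T,h_2)$. The trace conditions hold because dilations have zero diagonal blocks and $\|F-\mathcal Q\|_*\le Cm$. The other conditions follow from Step 1 and (9).

In the first application,
$$(I+M)\mathcal S(I+M)-M^2=\chi(\mathcal Q)+\mathcal T+\mathcal T^2+\mathcal T\mathcal Q+\mathcal Q\mathcal T+\Delta,$$
where $\Delta$ is a sum of triple products that each contain $\mathcal T$. In the second, the same formula holds with $\mathcal Q$ in place of $\chi(\mathcal Q)$.

Add the two inequalities and multiply by $K$. Use (9), Lemma 4(2), and $\frac27K\delta\Theta\sim BL$. This gives
$$-BL-\varepsilon K\delta\Theta\ \ge\ \underbrace{K[\mathcal T^\circ]_h+\Theta\|T^\circ\|_F^2}_{\Psi_0}+\underbrace{K[\chi(\mathcal Q)]_{h_1}+K[\mathcal Q]_{h_2}}_{\Psi_1}-o(N). \tag{12}$$
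We bound $\Psi_0$ and $\Psi_1$ using the counts in Lemma 4(3). Adding $B=o(N)$ to each tail exponent also covers the union over $b$.

*Step 3: the part with small norm.* Apply (8) with $x=x_0+o(N)$. Since $\|T^\circ\|\le3\tau$,
$$\Psi_0\ge-2\sqrt{x_0\Theta}\,\|T^\circ\|_F+\Theta\|T^\circ\|_F^2-o(N)\ge-x_0-o(N). \tag{13}$$

*Step 4: the remaining part.* For each fixed $O$, the columns of $ZO$ are independent Gaussian vectors. Apply Lemma 5 to them with $\phi_a=\frac45\alpha_a\le\frac65$. Markov's inequality and a union bound give
$$K[\chi(\mathcal Q)]_{h_1}\ge A_0\|Q\|_F^2-\tfrac54x_1-o(N). \tag{14}$$
Since $E$ takes $e^{o(N)}$ values, (8) gives $K[\mathcal E]_{h_2}=o(N)$.

To treat $H$, put $X'=K\tilde Uh_2\tilde V^T/\|h_2\|_F$, so that $K[\mathcal H]_{h_2}=\|h_2\|_F\langle H,X'\rangle$. Given $\tilde U$, each row of $X'$ has independent Gaussian entries of variance $1+O(K^{-c})$. The same holds for columns, given $\tilde V$.

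By Chernoff's bound, every row and column has at most $Ck\tau^7$ entries whose square exceeds $\frac65L+14\log(1/\tau)$. Every squared entry is at most $C\log K$. On the heavy lines, these exceptional squares therefore sum to at most
$$Cm\tau^{-6}\cdot k\tau^7\log K=o(N).$$
It follows that the squares of $X'$ on the support of $H$ sum to at most $\frac65bL+o(N)=2x_1+o(N)$. By Cauchy–Schwarz and $\|H\|_F\le\|Q\|_F$,
$$K[\mathcal Q]_{h_2}\ge-\sqrt{2x_1}\,\|h_2\|_F\|Q\|_F-o(N). \tag{15}$$

Add (14) and (15), and minimize over $\|Q\|_F$. By (11),
$$\frac{\|h_2\|_F^2}{2A_0}\to\frac{20\nu}{7+23\nu}<\frac25 .$$
Therefore
$$\Psi_1\ge-\Big(\frac54+\frac25\Big)x_1-o(N)=-\frac{99}{100}\,bL-o(N). \tag{16}$$

*Step 5: conclusion.* By (13) and (16), the right side of (12) is at least
$$-(B-b)L-\tfrac{99}{100}bL-o(N)\ge-BL-o(N).$$
This contradicts (12), because $K\delta\Theta\asymp N$. Hence $\mathsf G_{\rm loc}(B)\le(\frac57+o(1))\delta$. Together with Appendix C, this proves Theorem 2. ∎
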